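\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\numberwithin{equation}{section}

\begin{document}

\title{Uniform transient error bounds for a L\'evy queue\\ with two-sided jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean workload of a single-server queue, averaged over a planning period of length $T$. For a stable queue with spectrally positive L\'evy input, Mathijsen and Zwart approximated this quantity by its stationary value plus a term of order $1/T$. Their approximation diverges as the load tends to one. We allow any L\'evy input with a finite fourth moment, with jumps of either sign, and prove non-asymptotic error bounds for a corrected Brownian approximation. For stable and critical queues the error is of order $T^{-1/2}$, uniformly in the load and the initial workload, and this order is optimal. In overload the bound has one more term, proportional to the excess load. For stable queues with square-integrable initial workload we also approximate the remainder of the $1/T$-expansion, with an error of order $T^{-2}$ that is two powers of the spare capacity smaller than the earlier bound in heavy traffic. At a fixed stable load, under third-moment assumptions and a tail condition on the initial workload, we characterize the inputs for which that remainder has a given polynomial order.
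\end{abstract}

\noindent\textbf{Keywords:} L\'evy-driven queue, finite horizon, corrected diffusion approximation, capacity allocation.

\section{Introduction}

A faster server reduces congestion but costs more. When the server speed $\mu$ has to be fixed for a period $[0,T]$, a natural way to weigh the two effects is to minimize
\begin{equation}\label{eq:cost}
\Pi_T(\mu)=C_T(\mu)+\alpha\mu,\qquad C_T(\mu)=\frac1T\int_0^T\E[Q_\mu(t)]\dd t,
\end{equation}
where $Q_\mu$ is the workload and $\alpha>0$ is the price of capacity. The function $C_T$ is rarely available in closed form. One therefore needs an approximation, and since $\mu$ is the decision variable, its error should be controlled for all relevant $\mu$ at once.

Exact results on the time-dependent workload go back to Tak\'acs \cite{Takacs} and are mostly expressed through transforms; see \cite{SBM} for one-sided L\'evy input. Abate and Whitt \cite{AW87,AW94} described the transient moments of reflected Brownian motion and of the $M/G/1$ workload. The work closest to ours is that of Mathijsen and Zwart \cite{MZ}. They take spectrally positive L\'evy input with mean $\lambda$, variance $v$ and third cumulant $\kappa_3$ per unit of time. For fixed spare capacity $\delta=\mu-\lambda>0$, their main theorem is the expansion
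\begin{equation}\label{eq:MZ}
C_T=\frac{v}{2\delta}+\frac1{2\delta T}\left(\E[Q(0)^2]-\frac{v^2}{2\delta^2}-\frac{\kappa_3}{3\delta}\right)+O(1/T^2).
\end{equation}
Its proof relies on the absence of negative jumps. Moreover, \eqref{eq:MZ} is informative only if $\delta^2T/v$ is large, and, as observed in \cite{MZ}, the approximation tends to $-\infty$ as $\delta\downarrow0$. This matters for \eqref{eq:cost}: at the speed that is optimal in steady state, $\delta^2T/v=T/(2\alpha)$, however large the system is.

Near critical load the natural tool is the corrected diffusion approximation of Siegmund \cite{Siegmund}, which adjusts a Brownian formula for skewness and for overshoot. It was developed further in \cite{Asmussen84,Hogan,BG,Keener}. These are asymptotic results on maxima and boundary crossings. Recently, Denisov, Tarasov and Wachtel \cite{DTW} obtained a Berry--Esseen version for killed random walks with zero mean. A second line of work compares generators to obtain error bounds that hold across load regimes \cite{Gurvich,HG}, including bounds of higher order \cite{BDF,CMM}. It concerns the steady state. Braverman and Scully \cite{BS} split the error into interior and boundary terms, and identify the latter as the main difficulty.

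We borrow the form of our approximation from the first line of work and the comparison of generators from the second. Our main result, Theorem~\ref{thm:main}, gives an approximation $\tilde C_T$ such that
\begin{equation}\label{eq:introbound}
|C_T-\tilde C_T|\le \frac{K\kappa_4}{v^{3/2}\sqrt T}\qquad\text{for all }\delta\ge0,\ T>0,
\end{equation}
and all initial workloads with finite mean. Here $\kappa_4$ is the fourth cumulant of the input, assumed finite, and $K$ is an absolute constant. The input may jump in both directions, and no exponential moment or non-lattice condition is needed. Overload is covered at the price of one extra term. For $\delta>0$ and $\E[Q(0)^2]<\infty$, the theorem also gives the remainder of the $1/T$-expansion explicitly, up to an error of order $\delta^{-3}T^{-2}$ in heavy traffic. The bound on the remainder in \cite{MZ} has order $\delta^{-5}T^{-2}$. The main step is to show that the leading boundary terms caused by negative jumps cancel, up to an amount that is bounded uniformly in the drift, the time and the initial state (Lemma~\ref{lem:rho}).

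Two further results complete the picture. Theorem~\ref{thm:fixed} shows that, under the third-moment assumptions of \cite{MZ}, the expansion \eqref{eq:MZ} holds if and only if the right tail of the L\'evy measure is $O(y^{-4})$. It also covers two-sided input and other polynomial rates. Proposition~\ref{prop:gap} shows that, with a finite fourth moment and fixed $T>2\alpha$, minimizing our approximate cost leaves an optimality gap $O(\lambda^{-1/2})$. The rule of \cite{MZ} can leave a gap of order $\sqrt\lambda$.

Section 2 introduces the model and the approximation. Section 3 states the theorems and the steps leading to them, Section 4 treats the optimization problem, Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

\section{Model description}

\subsection{A queue with two-sided L\'evy input}

As in \cite{MZ}, the net input is $X(t)=U(\lambda t)-\mu t$, where $U$ is a L\'evy process with $\E[U(1)]=1$. We place no restriction on the signs of the jumps or on the sign of $\delta=\mu-\lambda=-\E[X(1)]$. Throughout, $v={\rm Var}\,X(1)\in(0,\infty)$. Let $\nu$ be the L\'evy measure of $X$ and $\bar\nu(y)=\nu(y,\infty)$. When the integrals exist, put
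\[
\kappa_k=\int y^k\,\nu({\rm d}y)\quad(k=3,4),\qquad \beta=\frac{\kappa_3}{3v},\qquad \ell=\sqrt{\kappa_4/v}.
\]
The numbers $\beta$ and $\ell$ do not depend on $\lambda$ or $\mu$. By the Cauchy--Schwarz inequality, $\int|y|^3\nu({\rm d}y)\le\ell v$. We write $y^\pm=\max\{\pm y,0\}$, and $K$ denotes an absolute constant whose value may change from line to line.

Let $\bar X(t)=\sup_{s\le t}X(s)$ and $I(t)=-\inf_{s\le t}X(s)$. The workload and its regulator are
\[
Q(t)=Q(0)+X(t)+L(t),\qquad L(t)=(I(t)-Q(0))^+,
\]
where $Q(0)\ge0$ is independent of $X$ and has finite mean. We write $\E_x$ if $Q(0)=x$. If $Q(0)=0$, then $Q(t)$ has the law of $\bar X(t)$. For $\delta>0$ the stationary workload $Q(\infty)$ has the law of $\bar X(\infty)$; see \cite[Ch.~IX]{Asmussen03}.

For $a\ge0$ let $\tau_a=\inf\{t\ge0:X(t)<-a\}$, and let $R_a=-a-X(\tau_a)$ be the overshoot, with $R_a=0$ if $\tau_a=\infty$. Define
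\begin{equation}\label{eq:rho}
\rho=\lim_{y\to\infty}\frac1y\int_0^y\E[R_a]\dd a\quad(\delta\ge0),\qquad
\rho=\frac{2|\delta|}{v}\int_0^\infty\E[R_a]\dd a\quad(\delta<0).
\end{equation}
Lemma~\ref{lem:rho} shows that $\rho$ is well defined if $\kappa_4<\infty$, and that $\rho=v/(2\delta)-\E[Q(\infty)]$ if $\delta>0$. For spectrally positive input, $\rho=0$.

\subsection{Cost structure}

We suppress $\mu$ from the notation until Section 4. For $\delta>0$, put $C_\infty=\E[Q(\infty)]$ and
\begin{equation}\label{eq:Delta}
\Psi=\int_0^\infty\big(\E[Q(t)]-C_\infty\big)\dd t,\qquad \Delta_T=C_T-C_\infty-\frac{\Psi}{T}.
\end{equation}

\begin{lemma}\label{lem:Psi}
Let $\delta>0$, $\int_1^\infty y^3\nu({\rm d}y)<\infty$ and $\E[Q(0)^2]<\infty$. Then the integral defining $\Psi$ converges absolutely, and
\[
\Psi=\frac1\delta\int_0^\infty\big(a+\E[R_a]\big)\PP(Q(0)>a)\dd a-\int_0^\infty\E[X(t)^+]\dd t .
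\]
\end{lemma}

For spectrally positive input, $\Psi$ is the coefficient of $1/T$ in \eqref{eq:MZ}, by \cite[Lemma 1 and Corollary 1]{MZ}.

\subsection{The corrected Brownian cost}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. For $t>0$ and $x\ge0$ put
\[
z=\frac{x-\delta t}{\sqrt{vt}},\qquad w=\frac{x+\delta t}{\sqrt{vt}},\qquad G(t,x)=e^{2\delta x/v}\bar\Phi(w),\qquad F(t,x)=\bar\Phi(z)+G(t,x).
\]
For Brownian input, $F(t,x)=\PP(\tau_x\le t)$. The mean of reflected Brownian motion is therefore
\[
m_0(t,x)=x-\delta t+\int_x^\infty F(t,a)\dd a,
\]
which equals $\sqrt{vt}\,[\varphi(z)+z\Phi(z)]+\frac{v}{2\delta}[\bar\Phi(z)-G]$ if $\delta\neq0$. Our approximation is
\begin{equation}\label{eq:approx}
\tilde m=m_0-\beta\left[\Big(1-\frac{2\delta x}{v}\Big)G+\frac{x\,\varphi(z)}{\sqrt{vt}}\right]-\rho F,\qquad
\tilde C_T=\frac1T\int_0^T\E[\tilde m(t,Q(0))]\dd t .
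\end{equation}
The expression in square brackets equals $G-x\,\partial_xG$. For $\delta>0$, the counterparts of \eqref{eq:Delta} are
\[
\tilde\Psi=\frac1{2\delta}\left(\E[Q(0)^2]+2\rho\,\E[Q(0)]-\frac{v^2}{2\delta^2}-\frac{\kappa_3}{3\delta}\right),\qquad
\tilde\Delta_T=\tilde C_T-\Big(\frac v{2\delta}-\rho\Big)-\frac{\tilde\Psi}{T}.
\]

\section{Analysis of the objective function}

Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $K$ such that the following holds for every L\'evy process $X$ with $v>0$ and $\kappa_4<\infty$, and every $T>0$.
\begin{enumerate}
\item[(a)] For every $\delta\in\R$ and every initial workload with finite mean,
\[
|C_T-\tilde C_T|\le K\,\frac{\kappa_4}{v}\left(\frac1{\sqrt{vT}}+\frac{\delta^-}{v}\right).
\]
If $X$ is spectrally positive and $\delta\ge0$, this inequality holds with $K=2$.
\item[(b)] If $\delta>0$ and $\E[Q(0)^2]<\infty$, then
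\[
\Big|C_T-C_\infty-\frac\Psi T-\tilde\Delta_T\Big|\le K\,\frac{\kappa_4}{\delta^3T^2}\;\E\Big[\Big(1+\frac{\delta Q(0)}{v}\Big)^2\Big].
\]
\end{enumerate}
\end{thm}

In the setting of \cite{MZ} we have $\rho=0$ and $\Psi=\tilde\Psi$. Then $\tilde C_T$ uses the same three moments of the input as \eqref{eq:MZ}, and both parts of the theorem bound $|C_T-\tilde C_T|$. For an initially empty queue they combine to
\[
|C_T-\tilde C_T|\le\frac{K\kappa_4\,T}{(\delta T+\sqrt{vT})^3},\qquad \delta\ge0,\ T>0.
\]
By comparison, the error bound in \cite[Proposition 1]{MZ} is at least $\E[Q(\infty)^3]/(3\delta^2T^2)\ge v^3/(24\delta^5T^2)$.

No approximation based on the same data can improve the uniform order $T^{-1/2}$.

\begin{prop}\label{prop:sharp}
Take two spectrally positive inputs with $\delta=0$, $v=1$, equal third cumulants and finite fourth cumulants $\kappa_4$ and $\kappa_4'$. If both queues start empty, their costs satisfy
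\[
\limsup_{T\to\infty}\sqrt T\,|C_T-C_T'|\ge\frac{|\kappa_4-\kappa_4'|}{6\sqrt{2\pi}}.
\]
\end{prop}

The next two subsections describe the steps towards Theorem~\ref{thm:main}. A linear change of time reduces it to $v=1$ and leaves $\ell$, $\beta$ and $\rho$ unchanged. If $\ell=0$, the input is Brownian and $C_T=\tilde C_T$. In Lemmas \ref{lem:over}--\ref{lem:rep} we therefore assume $v=1$ and $0<\ell<\infty$.

\subsection{Overshoots and the regulator}

We begin with a L\'evy version, valid for every drift, of an inequality of Mogulskii \cite{Mogulskii} for random walks.

\begin{lemma}\label{lem:over}
For all $\delta\in\R$ and $a\ge0$, $\E[R_a^2]\le K\ell^2$.
\end{lemma}

Negative jumps of $X$ make the regulator jump. Put $S_k(t)=\sum_{s\le t}(\Delta L(s))^k$.

\begin{lemma}\label{lem:S}
For $k=2,3$ and $x,t\ge0$, $\E_x[S_k(t)]\le K\ell^{k-1}(\sqrt t+|\delta|t)$. If $\delta<0$, then also $\E_x[S_k(\infty)]\le K\ell^{k-1}/|\delta|$.
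\end{lemma}

For $\delta\ge0$, both $L$ and $S_2$ may grow without bound. The constant $\rho$ is chosen so that their contributions cancel in the mean. Define
\[
D_x(t)=\E_x\big[\rho L(t)-\tfrac12S_2(t)\big].
\]

\begin{lemma}\label{lem:rho}
The constant in \eqref{eq:rho} exists, $0\le\rho\le K\ell$, and $|D_x(t)|\le K\ell^2$ for all $\delta\in\R$ and $x,t\ge0$. If $\delta>0$, then $C_\infty=1/(2\delta)-\rho$.
\end{lemma}

The last identity is the analogue of the classical formula for the mean waiting time in terms of the idle period \cite[Sec.~X.2]{Asmussen03}.

\subsection{Comparing the generators}

From now on, primes on functions of $(t,x)$ denote derivatives in $x$. Let $\sigma^2$ be the Gaussian coefficient of $X$. Let $J$ be the product of two independent variables, one with law $\sigma^2\ind_{\{0\in{\rm d}y\}}+y^2\nu({\rm d}y)$ and one with density $2(1-s)$ on $[0,1]$. By Taylor's formula, the generator of $X$ is
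\begin{equation}\label{eq:gen}
\LL f(x)=-\delta f'(x)+\tfrac12\E[f''(x+J)],\qquad\text{where}\quad \E[J]=\beta,\quad \E[J^2]=\ell^2/6 .
\end{equation}
Its Brownian counterpart is $\LL_0f=-\delta f'+\frac12f''$. Put
\[
g_0=\int_0^tm_0\dd s,\qquad g_F=\int_0^tF\dd s,\qquad g_G=\int_0^t(G-xG')\dd s,\qquad g_1=-\beta g_G-\rho g_F,
\]
so that $T\tilde C_T=(g_0+g_1)(T,x)$ if $Q(0)=x$. We need bounds on
\[
N_1=|G-xG'|,\qquad N_2=|g_0'''|+|g_G''|,\qquad N_3=|g_0''''|+|g_G'''|.
\]

\begin{lemma}\label{lem:BM}
The functions $g_0,g_F,g_G$ are smooth on $(0,\infty)\times[0,\infty)$. They satisfy $g_F=t-g_0'$, $g_0'(t,0)=g_G'(t,0)=0$ and
\begin{equation}\label{eq:pde}
(\partial_t-\LL_0)g_0=x,\qquad(\partial_t-\LL_0)g_F=0,\qquad(\partial_t-\LL_0)g_G=-\tfrac12g_0'''.
\end{equation}
The function $b(t)=g_0''(t,0)$ satisfies $b(0+)=0$ and $0\le\dot b(t)\le2\varphi(\delta\sqrt t)/\sqrt t+2\delta^-$. If $\delta>0$, then $0\le g_0''\le1/\delta$. Finally,
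\begin{align}
&N_1+N_2+\sqrt t\,N_3\le Ke^{-z^2/4}&&\text{if }\delta\ge0,\label{eq:Npos}\\
&N_1\le K,\quad N_2\le K(1+\delta^2t),\quad N_3\le K\big(t^{-1/2}+|\delta|^3te^{-|\delta|x}\big)&&\text{if }\delta<0.\label{eq:Nneg}
\end{align}
\end{lemma}

We extend $g_0$ and $g_1$ to $x<0$ by their Taylor polynomials at $x=0$, of degrees three and two respectively. The accumulated error
\[
e(T,x)=\int_0^T\E_x[Q(t)]\dd t-(g_0+g_1)(T,x)
\]
then splits into an interior term and two kinds of boundary terms.

\begin{lemma}\label{lem:rep}
For $T>0$ and $x\ge0$,
\begin{equation}\label{eq:rep}
e(T,x)=\E_x\int_0^Tr(T-s,Q(s))\dd s+\int_0^Tb(T-s)\dd D_x(s)+\sum_{k=2}^3\E_x\int_0^Tc_k(T-s)\dd S_k(s),
\end{equation}
where $c_2(t)=-\frac12g_1''(t,0)$, $c_3(t)=\frac16g_0'''(t,0)$ and
\[
r(t,y)=\tfrac12\E\big[g_0''(t,y+J)-g_0''(t,y)-Jg_0'''(t,y)\big]+\tfrac12\E\big[g_1''(t,y+J)-g_1''(t,y)\big].
\]
\end{lemma}

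Part (a) of Theorem~\ref{thm:main} follows by estimating the three terms in \eqref{eq:rep}. For part (b) we couple the queue with a stationary one fed by the same input, as in \cite{MZ}. We apply the coupling to the error $e$ rather than to the workload, which preserves the factor $\kappa_4$.

\subsection{Truncation error at a fixed speed}

For a fixed stable queue, the order of $\Delta_T$ can be characterized without a fourth moment. The argument is in the spirit of Baum and Katz \cite{BK}.

\begin{thm}\label{thm:fixed}
Let $X$ have finite variance, $\delta>0$ and $\int_1^\infty y^3\nu({\rm d}y)<\infty$. Let $p>3$ and $\PP(Q(0)>y)=O(y^{1-p})$. Then
\[
C_T=C_\infty+\frac{\Psi}{T}+O(T^{2-p})\quad(T\to\infty)\qquad\Longleftrightarrow\qquad\bar\nu(y)=O(y^{-p})\quad(y\to\infty).
\]
If $Q(0)=0$, then moreover $\Delta_T\ge\frac34\delta\,T^2\,\bar\nu(9\delta T)$ for all large $T$.
\end{thm}

The case $p=4$ contains \eqref{eq:MZ} whenever that expansion is valid and $\E[Q(0)^3]<\infty$. The arXiv version of \cite{MZ} states \eqref{eq:MZ} under finite third moments only, and Theorem~\ref{thm:fixed} shows that these do not suffice. The proof given there passes through a proposition that assumes $\E[Q(\infty)^3]<\infty$. For spectrally positive input this is equivalent to $\kappa_4<\infty$, the assumption of Theorem~\ref{thm:main}.

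\section{Optimization}

Put $\tilde\Pi_T(\mu)=\tilde C_T(\mu)+\alpha\mu$ and $\Pi_T^\star=\inf_{\mu\ge0}\Pi_T(\mu)$. Since Theorem~\ref{thm:main}(a) applies to all speeds, it controls the optimality gap even when the best decision is to overload the server.

\begin{prop}\label{prop:gap}
Let $\kappa_4<\infty$, $T>2\alpha$ and $vT\ge\ell^2$. If $\tilde\mu$ minimizes $\tilde\Pi_T$ over $[0,\infty)$, exactly or to within $\ell^2/\sqrt{vT}$, then for every initial workload with finite mean
\[
\Pi_T(\tilde\mu)-\Pi_T^\star\le K\,\frac{T}{T-2\alpha}\,\frac{\ell^2}{\sqrt{vT}} .
\]
\end{prop}

As $v$ is proportional to $\lambda$, this gap is $O(\lambda^{-1/2})$ for fixed $U$, $T$ and $\alpha$. For an initially empty queue, the stationary rule and the corrected rule of \cite{MZ} are
\[
\mu_\infty=\lambda+\sqrt{\frac v{2\alpha}},\qquad \mu_{\rm c}=\left[\lambda+\sqrt{\frac v{2\alpha}}\Big(1-\frac{3\alpha}{2T}\Big)-\frac\beta T\right]^+ .
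\]
They were designed for $T\to\infty$, and can be far from optimal in a large system.

\begin{prop}\label{prop:old}
Let $U$ be spectrally positive with a finite fourth moment, $Q(0)=0$ and $2\alpha<T<4\alpha$. There is $c>0$ such that $\Pi_T(\mu)-\Pi_T^\star\ge c\sqrt\lambda$ for $\mu\in\{\mu_\infty,\mu_{\rm c}\}$ and all large $\lambda$.
\end{prop}

\section{Examples}

\subsubsection*{$M/M/1$ queue}
For exponential service requirements with mean one, $v=2\lambda$, $\beta=1$, $\ell^2=12$ and $\rho=0$. Hence $|C_T-\tilde C_T|\le24/\sqrt{2\lambda T}$ for all $\mu\ge\lambda$, all $T$ and all initial states.

\subsubsection*{$M/{\rm Pareto}/1$ queue}
The experiments in \cite{MZ} include Pareto service requirements with index $16/5$. Here $\kappa_4=\infty$. For $\mu>\lambda$ and $Q(0)=0$, Theorem~\ref{thm:fixed} shows that $\Delta_T$ is positive and of exact order $T^{-6/5}$.

\subsubsection*{Negative jumps}
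Let $X$ be spectrally negative with non-monotone paths, $\kappa_4<\infty$ and $\delta>0$. Then $Q(\infty)$ is exponential, and its rate $\theta_0$ is the positive root of $\E[e^{\theta X(1)}]=1$ \cite[Ch.~8]{Kyprianou}. So $\rho=v/(2\delta)-1/\theta_0$. Lattice input is allowed as well. For the difference of two independent Poisson processes with equal rates, $\beta=0$ and $\rho=1/2$.

\section{Conclusion \& further research}

Under a fourth moment, one formula approximates the finite-horizon cost of a L\'evy queue, with an error bound for every load, horizon and initial state. Negative jumps require a single additional constant $\rho$, which in general is not determined by the first few moments.

We have computed a numerical constant only for spectrally positive input without overload. It would be useful to have good constants in general, and bounds of the same kind for $\E[Q(t)]$ without averaging over time. A version of Theorem~\ref{thm:main} for inputs with fewer than four moments is another natural next step.

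\appendix

\section{Proofs of Section 2}

In all proofs, $Y(t)=X(t)+\delta t$ denotes the centered input.

\subsection{Proof of Lemma \ref{lem:Psi}}

\begin{proof}
We use a Fuk--Nagaev inequality \cite{FN}: for $t,y>0$ and $n\ge1$,
\begin{equation}\label{eq:FN}
\PP(Y(t)>y)\le t\bar\nu(y/n)+(envt/y^2)^n .
\end{equation}
To see this, delete the jumps larger than $h=y/n$, which changes $Y(t)$ with probability at most $t\bar\nu(h)$. What remains has non-positive mean. Since $(e^s-1-s)/s^2$ increases, its cumulant function at $\theta>0$ is at most $vt(e^{\theta h}-1)/h^2$. Chernoff's bound with $e^{\theta h}=1+yh/(vt)$ gives \eqref{eq:FN}. Since $I(t)\ge\delta t-Y(t)$, it follows that, as $t\to\infty$,
\begin{align}
\E[X(t)^+]&\le t\int_{\delta t}^\infty\bar\nu(y/n)\dd y+O(t^{1-n}),\label{eq:Aint}\\
\E[(Q(0)-I(t))^+]&\le\E[(Q(0)-\delta t/2)^+]+\E[Q(0)]\,t\,\bar\nu\Big(\frac{\delta t}{2n}\Big)+O(t^{-n}).\label{eq:Bint}
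\end{align}
For $n=3$, both right-hand sides are integrable at infinity under our assumptions.

For an integrable random walk, $\E[\max_{0\le k\le n}W_k]=\sum_{k=1}^n\E[W_k^+]/k$ \cite{Spitzer}. Apply this to $X$ on a dyadic grid and use $\E[X(s)^+]\le\sqrt{vs}$ to pass to the limit. This gives $\E[\bar X(t)]=\int_0^t\E[X(s)^+]s^{-1}\dd s$. Now $Q(t)=X(t)+I(t)+(Q(0)-I(t))^+$, so
\[
\E[Q(t)]-C_\infty=\E[(Q(0)-I(t))^+]-\int_t^\infty\E[X(s)^+]\frac{{\rm d}s}{s}.
\]
Both terms are integrable in $t$. Thus $\Psi=B(0)-A(0)$ and $T\Delta_T=A(T)-B(T)$, where
\begin{equation}\label{eq:AB}
A(T)=\int_T^\infty\Big(1-\frac Ts\Big)\E[X(s)^+]\dd s,\qquad B(T)=\int_T^\infty\E[(Q(0)-I(t))^+]\dd t .
\end{equation}
Finally, $\int_0^\infty(x-I(t))^+\dd t=\int_0^x\tau_a\dd a$, and $\delta\,\E[\tau_a]=a+\E[R_a]$ by Wald's identity.
\end{proof}

\section{Proofs of Section 3}

Except in the proof of Theorem~\ref{thm:fixed}, we take $v=1$. Then $\E[Y(t)^2]=t$ and $\E[Y(t)^4]=3t^2+\ell^2t$. By Doob's inequality, $\E[\sup_{s\le t}|Y(s)|]\le2\sqrt t$.

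Let $L^c$ be the continuous part of $L$. The regulator increases only when $Q=0$, and $\Delta L(s)=(Q(s-)+\Delta X(s))^-$. For $f\in C^{1,2}([0,t]\times\R)$, It\^o's formula therefore gives
\begin{equation}\label{eq:Ito}
\begin{split}
\E_x[f(t,Q(t))]-f(0,x)={}&\E_x\int_0^t(\partial_sf+\LL f)(s,Q(s))\dd s+\E_x\int_0^tf'(s,0)\dd L^c(s)\\
&+\E_x\sum_{s\le t}\big[f(s,0)-f(s,-\Delta L(s))\big].
\end{split}
\end{equation}
Every $f$ used below satisfies $|f(s,y+h)-f(s,y)|\le c(1+y)(|h|+|h|^3)$ for $y\ge0$, $h\in\R$ and some $c$. So the local martingale in It\^o's formula has mean zero: its Gaussian and small-jump parts are square integrable, and its large-jump part has integrable variation.

\subsection{Proof of Lemma \ref{lem:over}}

\begin{proof}
We first show that, for $h\ge\ell$,
\begin{equation}\label{eq:green}
\E\int_0^{\tau_a}\ind_{\{a+X(s)\le h\}}\dd s\le Kh^2 .
\end{equation}
Put $t=256h^2$, so that $\E[Y(s)^4]\le4s^2$ for $s\ge t$.

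Suppose first that $\delta\ge-1/(256h)$. By H\"older's inequality, $\E|Y(t)|\ge t^{3/2}(4t^2)^{-1/2}$, and hence $\E[Y(t)^-]\ge\sqrt t/4$. The Cauchy--Schwarz inequality then gives $\PP(Y(t)<-\sqrt t/8)\ge1/64$. As $\sqrt t/8=2h$ and $-\delta t\le h$, we get $\PP(X(t)<-h)\ge1/64$. Let $\sigma_1$ be the first time at which $a+X\le h$, and let $\sigma_{n+1}$ be the first such time from $\sigma_n+t$ onwards. By the strong Markov property, $\PP(\sigma_n<\tau_a)\le(63/64)^{n-1}$. The left side of \eqref{eq:green} is therefore at most $64t$.

Suppose next that $\delta<-1/(256h)$. For $s\ge2t$ we have $h\le|\delta|s/2$, so $\PP(X(s)\le h)\le\PP(Y(s)\le-|\delta|s/2)\le64\delta^{-4}s^{-2}$. Thus
\begin{equation}\label{eq:transient}
\int_0^\infty\PP(X(s)\le h)\dd s\le2t+\frac{32}{\delta^4t}\le Kh^2,
\end{equation}
which again gives \eqref{eq:green}.

A jump of size $y<0$ produces an overshoot only from a position $a+X\le|y|$, and that overshoot is at most $|y|$. The compensation formula and \eqref{eq:green} yield
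\[
\E[R_a^2]\le K\int y^2(y^2+\ell^2)\,\nu({\rm d}y)\le K\ell^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:S}}

\begin{proof}
Put $\Gamma(t,h)=\E_x\int_0^t\ind_{\{Q(s)\le h\}}\dd s$. By the compensation formula, $\E_x[S_k(t)]\le\int|y|^k\,\Gamma(t,|y|)\,\nu({\rm d}y)$. Since $\int|y|^k(|y|+\ell)\nu({\rm d}y)\le2\ell^{k-1}$ for $k=2,3$, it suffices to prove
\[
\Gamma(t,h)\le K(h+\ell)(\sqrt t+|\delta|t),\qquad\text{and}\qquad\Gamma(\infty,h)\le K(h+\ell)/|\delta|\quad\text{if }\delta<0.
\]
Choose $f\in C^2(\R)$ that vanishes on $(-\infty,-2\ell]$ and satisfies $\ind_{[-\ell,h+\ell]}\le f''\le\ind_{[-2\ell,h+2\ell]}$. Then $0\le f'\le h+4\ell$. As $\PP(|J|\le\ell)\ge5/6$, \eqref{eq:gen} gives $\LL f\ge\frac5{12}\ind_{[0,h]}-\delta^+(h+4\ell)$. The boundary terms in \eqref{eq:Ito} are non-negative, so
\[
\tfrac5{12}\Gamma(t,h)\le(h+4\ell)\big(\E_x[(Q(t)-x)^+]+\delta^+t\big).
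\]
The first bound follows because $\E_x[(Q(t)-x)^+]\le\E[\bar X(t)]\le2\sqrt t+\delta^-t$.

Let $\delta<0$, and let $\hat\tau_h$ and $\hat R_h$ be the passage time and overshoot for $-X$. By monotonicity in $x$, Wald's identity and Lemma~\ref{lem:over},
\[
\Gamma(\infty,h)\le\int_0^\infty\PP(\bar X(s)\le h)\dd s=\E[\hat\tau_h]=\frac{h+\E[\hat R_h]}{|\delta|}\le\frac{h+K\ell}{|\delta|}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:rho}}

\begin{proof}
Let $Q(0)=x$. If $x+L$ jumps over an interval $(c,c+d)$, each level $a$ in that interval has overshoot $c+d-a$. Almost all other levels above $x$ have overshoot zero. Hence
\begin{equation}\label{eq:levels}
L(t)=\int_x^\infty\ind_{\{\tau_a\le t\}}\dd a,\qquad\tfrac12S_2(t)=\int_x^\infty R_a\ind_{\{\tau_a\le t\}}\dd a .
\end{equation}
Once $\rho$ is known to be finite, put $W(y)=\int_0^y\E[\rho-R_a;\tau_a<\infty]\dd a$. For $n>x$, the Markov property at time $t$ gives
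\[
\E\int_x^n(\rho-R_a)\ind_{\{\tau_a\le t\}}\dd a=W(n)-W(x)-\E_x\big[W(n+X(t))-W(Q(t));\,x+L(t)<n\big].
\]
Letting $n\to\infty$, we obtain $|D_x(t)|\le4\sup|W|$. It remains to bound $\rho$ and $W$, and to identify $C_\infty$.

\medskip\noindent\textbf{The case $\delta\ge0$.} All $\tau_a$ are finite. By Lemma~\ref{lem:over}, $V(y)=\int_0^y\E[R_a]\dd a$ is Lipschitz with constant $K\ell$. The strong Markov property at $\tau_y$ gives
\[
V(y+h)-V(y)=\E\int_0^{h\wedge R_y}(R_y-a)\dd a+\E\big[V((h-R_y)^+)\big].
\]
Therefore
\[
|V(y+h)-V(y)-V(h)|\le\tfrac12\E[R_y^2]+K\ell\,\E[R_y]\le c,\qquad c=K\ell^2 .
\]
So $V+c$ is subadditive and $V-c$ is superadditive. By Fekete's lemma, $\rho=\lim V(y)/y$ exists and equals both $\inf_y(V(y)+c)/y$ and $\sup_y(V(y)-c)/y$. Thus $0\le\rho\le K\ell$ and $|W(y)|=|\rho y-V(y)|\le c$.

Now let $\delta>0$. Applying \eqref{eq:Ito} to $f(y)=y^2$ gives
\[
\E_0[Q(t)^2]=t-2\delta\int_0^t\E_0[Q(s)]\dd s-\E_0[S_2(t)].
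\]
The left side is $o(t)$, because $\bar X(t)/\sqrt t$ tends to zero almost surely and is bounded in $L^4$ for $t\ge1$. Also, $\E_0[L(t)]=\delta t+\E_0[Q(t)]=\delta t+o(t)$. Since $D_0$ is bounded, $\E_0[S_2(t)]=2\rho\delta t+o(t)$. Dividing by $t$ and using $\E_0[Q(s)]\uparrow C_\infty$, we find $C_\infty=1/(2\delta)-\rho$.

\medskip\noindent\textbf{The case $\delta<0$.} By \eqref{eq:levels} and Lemma~\ref{lem:S}, $\rho=|\delta|\,\E_0[S_2(\infty)]\le K\ell$. The previous case, applied to $-X$, gives
\begin{equation}\label{eq:Iinf}
\E[I(\infty)]=\frac1{2|\delta|}-\hat\rho,\qquad0\le\hat\rho\le K\ell .
\end{equation}
Hence $W(\infty)=\rho\,\E[I(\infty)]-\rho/(2|\delta|)=-\rho\hat\rho$. By the strong Markov property at $\tau_y$,
\[
W(\infty)-W(y)=\E\big[\rho R_y-\tfrac12R_y^2+W(\infty);\,\tau_y<\infty\big].
\]
Lemma~\ref{lem:over} now gives $|W(y)|\le K\ell^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:BM}}

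\begin{proof}
Put $\Lambda(w)=\int_w^\infty\bar\Phi(y)\dd y$ and $H(t,x)=\sqrt t\,e^{2\delta x}\Lambda(w)$. We take Laplace transforms in $t$, with argument $q>0$. Let $\gamma=\sqrt{\delta^2+2q}$, $\zeta=\gamma-\delta$ and $\eta=\gamma+\delta$, so that $\zeta\eta=2q$. The transforms of $\varphi(z)/\sqrt t$ and $\varphi(w)/\sqrt t$ are $e^{-\zeta x}/\gamma$ and $e^{-\eta x}/\gamma$. Integrating these in $x$ gives
\[
\hat G=\frac{e^{-\zeta x}}{\gamma\eta},\qquad\hat H=\frac{e^{-\zeta x}}{\gamma\eta^2},\qquad\hat F=\frac{e^{-\zeta x}}q,
\]
and therefore
\begin{equation}\label{eq:transforms}
\hat g_0=\frac x{q^2}-\frac\delta{q^3}+\frac{e^{-\zeta x}}{q^2\zeta},\qquad\hat g_F=\frac{e^{-\zeta x}}{q^2},\qquad\hat g_G=\frac{(1+\zeta x)e^{-\zeta x}}{q\gamma\eta}.
\end{equation}
Locally uniformly in $x>0$, the original functions and their $x$-derivatives are bounded near $t=0$ and grow at most polynomially in $t$. So identities between them can be checked on the transforms. We have $(q-\LL_0)e^{-\zeta x}=0$ and $(q-\LL_0)(xe^{-\zeta x})=\gamma e^{-\zeta x}$. For $x>0$, this yields \eqref{eq:pde}. Differentiating \eqref{eq:transforms} yields $g_F=t-g_0'$ and
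\begin{equation}\label{eq:explicit}
g_0'''=-2(G-H'),\qquad g_G'=2xH' .
\end{equation}
The right sides are smooth on $(0,\infty)\times\R$. Thus the three functions are smooth up to $x=0$, and $g_G'(t,0)=0$. Since $F(t,0)=1$, also $g_0'(t,0)=0$.

Next, $g_0''=\int_0^t(-F')\dd s$, where $-F'=2\varphi(z)/\sqrt t-2\delta G\ge0$. This gives the claims on $b$. For $\delta>0$, $g_0''$ increases in $t$ to $\lim_{q\downarrow0}\zeta e^{-\zeta x}/q=1/\delta$.

By \eqref{eq:explicit},
\begin{equation}\label{eq:higher}
g_0''''=-2(G'-H''),\qquad g_G''=2H'+2xH'',\qquad g_G'''=4H''+2xH''' .
\end{equation}
Suppose that $w\ge0$, which is always so if $\delta\ge0$. Put $M_k(w)=\int_0^\infty y^ke^{-wy-y^2/2}\dd y$, whose derivative is $-M_{k+1}$. Since $e^{2\delta x}\varphi(w)=\varphi(z)$,
\begin{equation}\label{eq:Mills}
G=\varphi(z)M_0(w),\qquad H=\sqrt t\,\varphi(z)M_1(w).
\end{equation}
We have $(1+w)M_k(w)\le K$ for $k\le4$, and $1+x/\sqrt t\le(1+|z|)(1+w)$. Leibniz' rule gives, for $j\le3$,
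\[
(1+x/\sqrt t)\big(|\partial_x^jG|+t^{-1/2}|\partial_x^jH|\big)\le Kt^{-j/2}e^{-z^2/4}.
\]
This proves \eqref{eq:Npos}, and it proves \eqref{eq:Nneg} where $w\ge0$.

Suppose that $w<0$, so that $\delta<0$ and $x<|\delta|t$. Put $\omega=t^{-1/2}+|\delta|$. Then $\Lambda(w)\le1+|w|\le\omega\sqrt t$, and the derivatives of $\Lambda$ are bounded. Also $1+x\omega\le1+\sqrt{|\delta|x}+|\delta|x\le Ke^{|\delta|x}$. Differentiating the definitions of $G$ and $H$ gives, for $j\le3$,
\[
(1+x\omega)|\partial_x^jG|\le K\omega^je^{-|\delta|x},\qquad(1+x\omega)|\partial_x^jH|\le Kt\omega^{j+1}e^{-|\delta|x}.
\]
As $t\omega^2\ge1$, we get $N_1\le K$, $N_2\le Kt\omega^2$ and $N_3\le Kt\omega^3e^{-|\delta|x}$. These imply \eqref{eq:Nneg}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rep}}

\begin{proof}
Set $N_3(t,y)=0$ for $y<0$. Since $|\beta|+\rho\le K\ell$ and $g_F''=-g_0'''$, we have $|g_1''|\le K\ell N_2$ and $|g_1'''|\le K\ell N_3$ on $[0,\infty)$. Hence, by Taylor's formula,
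\begin{equation}\label{eq:rbound}
|r(t,y)|\le K\,\E\Big[(J^2+\ell|J|)\int_0^1N_3(t,y+\theta J)\dd\theta\Big],\qquad|c_k(t)|\le K\ell^{3-k}N_2(t,0).
\end{equation}
Note that $\E[J^2+\ell|J|]\le\ell^2$.

The extended function $f=g_0+g_1$ is $C^{1,2}$ on $(0,\infty)\times\R$. By \eqref{eq:gen} and \eqref{eq:pde}, for $y\ge0$,
\[
(\LL-\partial_t)f=(\LL-\LL_0)f-y-\tfrac\beta2g_0'''=r-y .
\]
At the boundary, $f'(t,0)=-\rho g_F'(t,0)=\rho b(t)$. For $d\ge0$, the choice of the extension gives
\[
f(t,0)-f(t,-d)=b(t)\big(\rho d-\tfrac12d^2\big)+c_2(t)d^2+c_3(t)d^3 .
\]
Apply \eqref{eq:Ito} to $f(T-s,y)$ on $[0,T-\varepsilon]$ and let $\varepsilon\downarrow0$. For $y\ge0$ we have $|f(\varepsilon,y)|=O(\varepsilon(1+y))$, so $\E_x[f(\varepsilon,Q(T-\varepsilon))]\to0$. On $(0,T]$, the functions $b$, $c_2$, $c_3$ and $\sqrt t\,\sup_y|r(t,y)|$ are bounded. Dominated convergence gives \eqref{eq:rep}.
\end{proof}

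\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{proof}
By conditioning on $Q(0)$, it suffices to show that
\begin{equation}\label{eq:goalA}
|e(T,x)|\le K\ell^2(\sqrt T+\delta^-T).
\end{equation}
The second term in \eqref{eq:rep} equals $\int_0^T\dot b(T-s)D_x(s)\dd s$. By Lemmas \ref{lem:rho} and \ref{lem:BM}, its absolute value is at most $K\ell^2b(T)\le K\ell^2(\sqrt T+\delta^-T)$. We estimate the first and third terms case by case.

\medskip\noindent\textbf{The case $\delta\ge0$.} By \eqref{eq:Npos} and \eqref{eq:rbound}, $|r(t,y)|\le K\ell^2t^{-1/2}$, which settles the first term. Also $|c_k(t)|\le K\ell^{3-k}e^{-\delta^2t/4}$. Split $[0,T]$, starting from the right, into blocks of length $t_0=\min\{T,\delta^{-2}\}$, the last one possibly shorter. By the Markov property and Lemma~\ref{lem:S}, the mean increment of $S_k$ on each block is at most $K\ell^{k-1}\sqrt{t_0}$. The third term is thus bounded by $K\ell^2\sqrt{t_0}\sum_{j\ge0}e^{-j/4}\le K\ell^2\sqrt T$.

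\medskip\noindent\textbf{The case $-1/\ell\le\delta<0$.} By \eqref{eq:Nneg} and Lemma~\ref{lem:S}, the third term is bounded by
\[
K\ell^2(1+\delta^2T)\min\{\sqrt T,1/|\delta|\}\le K\ell^2(\sqrt T+|\delta|T).
\]
The increments of $Q$ dominate those of $X$. By the strong Markov property and \eqref{eq:transient} with $h=1/|\delta|$, the expected total time that $Q$ spends in any closed interval of length $1/|\delta|$ is at most $K/\delta^2$. Summing over such intervals gives
\[
\sup_{c\in\R}\ \E_x\int_0^\infty e^{-|\delta|\,|Q(s)+c|}\dd s\le K/\delta^2 .
\]
Insert \eqref{eq:Nneg} into \eqref{eq:rbound} and use this bound with $c=\theta J$. The first term is then bounded by $K\ell^2(\sqrt T+|\delta|^3T/\delta^2)$, as required.

\medskip\noindent\textbf{The case $\delta<-1/\ell$.} Here we argue directly. We have $\E_x[Q(t)]=x-\delta t+\E_x[L(t)]$, and $0\le\E_x[L(t)]\le1/(2|\delta|)$ by \eqref{eq:Iinf}. The same holds for Brownian input. Since $|\tilde m-m_0|\le K\ell$, we get $|\E_x[Q(t)]-\tilde m(t,x)|\le K\ell\le K\ell^2|\delta|$. This completes the proof of \eqref{eq:goalA}.

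\medskip\noindent\textbf{The explicit constant.} Let $X$ be spectrally positive and $\delta\ge0$. Then $J\ge0$, and only the first term of \eqref{eq:rep} is present. The suprema of $|\varphi^{(j)}|$ for $j=0,\dots,3$ are at most $0.4$, $0.25$, $0.4$ and $0.56$. On $[0,\infty)$, the functions $M_0,\dots,M_3$ are at most $1.26$, $1$, $1.26$ and $2$. Furthermore $x/\sqrt t\le w$, and $wM_k(w)\le M_{k-1}(0)/e$ for $k\ge1$. Leibniz' rule in \eqref{eq:Mills} gives
\[
\sqrt t\,|G'|\le0.72,\qquad\sqrt t\,|H''|\le1.83,\qquad\sqrt t\,|xH'''|\le1.35 .
\]
By \eqref{eq:higher}, $\sqrt t\,|g_0''''|\le5.1$ and $\sqrt t\,|g_G'''|\le10.1$. Since $\beta^2\le\ell^2/9$,
\[
\sqrt t\,|r(t,y)|\le\tfrac{5.1}4\,\E[J^2]+\tfrac{10.1}2\,\beta^2\le\ell^2 .
\]
Integration gives $|e(T,x)|\le2\ell^2\sqrt T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
Measure work in units of $v/\delta$ and time in units of $v/\delta^2$. This makes $\delta=v=1$, and replaces $\ell$, $x$ and $T$ by $\delta\ell/v$, $\delta x/v$ and $\delta^2T/v$. By Lemma~\ref{lem:Psi}, all terms are affine in the law of $Q(0)$, so we may take $Q(0)=x$.

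For fixed $x$, $\tilde m(t,x)$ converges exponentially fast to $\frac12-\rho=C_\infty$. Expanding \eqref{eq:transforms} at $q=0$ gives
\[
\int_0^\infty(\tilde m(t,x)-C_\infty)\dd t=\frac{x^2}2-\frac14-\frac\beta2+\rho x=\tilde\Psi .
\]
Hence $e(\infty,x)=\Psi-\tilde\Psi$ and $T(\Delta_T-\tilde\Delta_T)=e(T,x)-e(\infty,x)$. We must bound the last difference by $K\ell^2(1+x)^2/T$. It suffices to prove
\begin{equation}\label{eq:goalB}
|e(T',x)-e(T,x)|\le K\ell^2(1+x)^2/T\qquad\text{for }1\le T\le T'\le2T .
\end{equation}
Indeed, summing over dyadic intervals then covers $T\ge1$, and \eqref{eq:goalA} extends the result to $T<1$.

\medskip\noindent\textbf{Step 1: a modification for $\ell>1$.} By \eqref{eq:Npos},
\[
\int_T^\infty N_1(t,x)\dd t\le\frac KT\int_0^\infty te^{-(x-t)^2/(4t)}\dd t\le\frac{K(1+x)^2}T .
\]
If $\ell>1$, then $|\beta|\le\ell^2$, so the term $\beta g_G$ may be dropped in proving \eqref{eq:goalB}. In that case we replace $g_0+g_1$ in the definition of $e$ by $f=g_0-\rho g_F$, extended to $x<0$ by its quadratic Taylor polynomial. The proof of Lemma~\ref{lem:rep} then gives \eqref{eq:rep} with
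\[
r(t,y)=\tfrac12\E[f''(t,y+J)-f''(t,y)],\qquad c_2(t)=-\tfrac\rho2g_0'''(t,0),\qquad c_3=0 .
\]
If $\ell\le1$, we keep $f=g_0+g_1$. Lemma~\ref{lem:rho} gives $\rho\le\frac12$, so $|f''|\le K$ on $[0,\infty)$ in both cases.

\medskip\noindent\textbf{Step 2: bounds on the terms.} In both cases we claim that, for $t\ge\frac12$ and $y\ge0$,
\begin{equation}\label{eq:three}
\begin{gathered}
|c_k(t)|\le K\ell^{3-k}e^{-t/4},\qquad|e(t,y)|\le K(\ell^2\wedge1)\,t,\\
|r(t,y)|\le K\ell^2t^{-2}+K(\ell^2\wedge1)\ind_{\{y>t/4\}} .
\end{gathered}
\end{equation}
The bound on $c_k$ follows from \eqref{eq:Npos}. For $\ell\le1$, the bound on $e$ follows from \eqref{eq:goalA}. For $\ell>1$ it follows from \eqref{eq:rep}: the functions $r$, $b$ and $c_2$ are bounded by $K$, while $\E_y[L(t)]\le t+2\sqrt t$ and $\E_y[S_2(t)]\le\E\sum_{s\le t}(\Delta X(s))^2\le t$.

The estimate $|r|\le K(\ell^2\wedge1)$ follows from \eqref{eq:rbound} if $\ell\le1$, and from $|f''|\le K$ if $\ell>1$. Now let $y\le t/4$. On $[0,t/2]$ we have $N_2+N_3\le Ke^{-t/16}$. By Taylor's formula, the event $\{J\le t/4\}$ contributes at most $K\ell^2e^{-t/16}$ to $|r|$; for $\ell>1$ this uses $\E|J|\le\ell^2$. The event $\{J>t/4\}$ contributes at most
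\[
K\,\PP(J>t/4)+K\,\E[J;J>t/4]\,e^{-t/16}\le K\ell^2t^{-2}.
\]
This proves \eqref{eq:three}.

\medskip\noindent\textbf{Step 3: coupling.} Let $Z$ be distributed as $Q(\infty)$ and independent of $X$. The queues started from $x$ and from $Z$, both driven by $X$, agree from time $\tau=\tau_{x\vee Z}$ onwards. Also, $Q(s)$ is stochastically smaller than $x+Z$, and
\[
\PP(\tau>T/2)\le\PP(x+Z>T/4)+\PP(Y(T/2)\ge T/4).
\]
For $t\ge1/16$, Doob's inequality gives $\PP(\sup_{s\le t}Y(s)\ge t/2)\le K(1+\ell^2)t^{-2}$. The event $\{\bar X(\infty)>y\}$ is contained in the union of these events over $t=2^jy$, $j\ge0$. Thus $\PP(Z>y)\le K(1+\ell^2)y^{-2}$ for $y\ge1/16$. It follows that, for $T\ge1$,
\begin{equation}\label{eq:tail2}
\PP(x+Z>T/8)+\PP(\tau>T/2)\le K(1+\ell^2)(1+x)^2/T^2 .
\end{equation}
Using instead $\E[Z]\le\frac12$ and $\E[Y(t)^2]=t$, we get
\begin{equation}\label{eq:tail1}
\PP(\tau>T/2)\le K(1+x)/T .
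\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.} Put $t_0=T/2$ and $s_0=T'-t_0\in[T/2,3T/2]$. By \eqref{eq:rep} and the Markov property at $s_0$,
\[
e(T',x)=\E_x[e(t_0,Q(s_0))]+E_1+E_2+E_3,
\]
where $E_1,E_2,E_3$ are the three terms of \eqref{eq:rep} for the horizon $T'$, integrated over $[0,s_0]$ only. Put $\varepsilon=\ell^2(1+x)^2/T$, and note that $(\ell^2\wedge1)(1+\ell^2)\le2\ell^2$. By \eqref{eq:three}, \eqref{eq:tail2} and Lemma~\ref{lem:S},
\[
\big|\E_x[e(t_0,Q(s_0))]-\E[e(t_0,Z)]\big|\le K\varepsilon,\qquad|E_1|\le K\varepsilon,\qquad|E_3|\le K\ell^2Te^{-T/8}\le K\varepsilon .
\]
Integration by parts gives
\[
E_2=b(t_0)D_x(s_0)+\int_0^{s_0}\dot b(T'-s)D_x(s)\dd s .
\]
Here $0\le b(t_0)\le1$, and the integral is at most $K\ell^2e^{-T/4}$ in absolute value.

The Markov property gives $D_x(s+t)=D_x(s)+\E_x[D_{Q(s)}(t)]$. So $t\mapsto\E[D_Z(t)]$ is additive. It is bounded by Lemma~\ref{lem:rho}, and hence vanishes. By the coupling and \eqref{eq:tail1},
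\[
|D_x(s_0)-D_x(t_0)|=\big|\E_x[D_{Q(t_0)}(s_0-t_0)]-\E[D_Z(s_0-t_0)]\big|\le K\ell^2\,\PP(\tau>t_0)\le K\varepsilon .
\]
We have shown that $e(T',x)$ is within $K\varepsilon$ of $\E[e(t_0,Z)]+b(t_0)D_x(t_0)$ for every $T'\in[T,2T]$. This quantity does not depend on $T'$, and \eqref{eq:goalB} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Let $\theta(q)$ be the inverse of
\[
\log\E[e^{-\theta X(1)}]=\tfrac12\theta^2-\tfrac16\kappa_3\theta^3+\tfrac1{24}\kappa_4\theta^4+o(\theta^4),\qquad\theta\downarrow0 .
\]
At an independent exponential time with rate $q$, $I$ is exponential with rate $\theta(q)$ \cite[Ch.~8]{Kyprianou}. Since $\E_0[Q(t)]=\E[I(t)]$, inverting the expansion gives
\[
q^2\int_0^\infty e^{-qT}\,TC_T\dd T=\frac1{\theta(q)}=\frac1{\sqrt{2q}}-\frac{\kappa_3}6+\frac{\kappa_4-\kappa_3^2}{24}\sqrt{2q}+o(\sqrt q).
\]
So the transform of $T(C_T-C_T')$ is $(\sqrt2(\kappa_4-\kappa_4')/24+o(1))\,q^{-3/2}$. If $\sqrt T|C_T-C_T'|\le c$ for all large $T$, its absolute value is at most $(c\sqrt\pi/2+o(1))\,q^{-3/2}$. Comparing the two proves the claim.
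\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
The assumptions imply $\E[Q(0)^2]<\infty$, so $T\Delta_T=A(T)-B(T)$ with $A$ and $B$ as in \eqref{eq:AB}. They also give $\E[(Q(0)-y)^+]=O(y^{2-p})$. If $\bar\nu(y)=O(y^{-p'})$ for some $p'\ge3$, then \eqref{eq:Bint} with $n$ large yields
\begin{equation}\label{eq:Bbound}
B(T)=O(T^{3-p}+T^{2-p'}).
\end{equation}
If $\bar\nu(y)=O(y^{-p})$, then \eqref{eq:Aint} also yields $A(T)=O(T^{3-p})$. This proves sufficiency.

For the lower bound, let $t\in[2T,3T]$ and $h=9\delta T$. After deleting the jumps larger than $h$, $X(t)$ has mean at least $-\delta t-vt/h$ and variance at most $vt$. For large $T$ it therefore exceeds $-2\delta t$ with probability at least $\frac12$. Independently, a jump larger than $h$ occurs by time $t$ with probability at least $1-e^{-2T\bar\nu(h)}$. This is at least $T\bar\nu(h)$ for large $T$, because $T\bar\nu(h)\to0$. On both events together, $X(t)\ge3\delta T$. Integrating over $[2T,3T]$ gives
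\begin{equation}\label{eq:Alower}
A(T)\ge\tfrac34\delta\,T^3\,\bar\nu(9\delta T).
\end{equation}
As $B=0$ when $Q(0)=0$, this proves the last assertion.

Finally, suppose that $\Delta_T=O(T^{2-p})$. If $\bar\nu(y)=O(y^{-p'})$ with $p'\ge3$, then \eqref{eq:Bbound} and \eqref{eq:Alower} give $\bar\nu(y)=O(y^{-\min\{p,p'+1\}})$. We may start from $p'=3$ by the moment assumption, and we reach $p$ in finitely many steps.
\end{proof}

\section{Proofs of Section 4}

\subsection{Proof of Proposition \ref{prop:gap}}

\begin{proof}
The inequality $Q(t)\ge Q(0)+X(t)$ and Doob's inequality give, for $\mu\le\lambda$,
\[
\Pi_T(\mu)\ge\alpha\lambda+\E[Q(0)]+\delta^-(T/2-\alpha),\qquad\Pi_T(\lambda)\le\alpha\lambda+\E[Q(0)]+2\sqrt{vT}.
\]
The same bounds hold for Brownian input. Since $|\tilde m-m_0|\le K\ell\le K\sqrt{vT}$, they hold for $\tilde\Pi_T$ up to $K\sqrt{vT}$. Consequently $\tilde\mu$, and every $\mu$ with $\Pi_T(\mu)\le\Pi_T(\lambda)$, satisfy $\delta^-\le K\sqrt{vT}/(T-2\alpha)$. At all these speeds, Theorem~\ref{thm:main}(a) gives
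\[
|\Pi_T-\tilde\Pi_T|\le\varepsilon,\qquad\varepsilon=K\,\frac T{T-2\alpha}\,\frac{\ell^2}{\sqrt{vT}} .
\]
Hence $\Pi_T(\tilde\mu)\le\Pi_T(\mu)+2\varepsilon+\ell^2/\sqrt{vT}$ for every such $\mu$. Taking the infimum completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:old}}

\begin{proof}
The time at which a driftless Brownian motion attains its maximum on $[0,t]$ has mean $t/2$, by symmetry. Evaluating the path with drift $-\delta$ at that time shows that $m_0(t,0)$ is at least its value for $\delta=0$, minus $\delta t/2$. By Theorem~\ref{thm:main}(a) and $|\tilde m-m_0|\le K\ell$, the true and Brownian costs differ by $O(1)$ as $\lambda\to\infty$, uniformly in $\delta\ge0$. Therefore
\[
\Pi_T(\lambda+\delta)-\Pi_T^\star\ge\Pi_T(\lambda+\delta)-\Pi_T(\lambda)\ge(\alpha-T/4)\,\delta-O(1).
\]
Since $T>2\alpha$, the ratio $\delta/\sqrt\lambda$ has a positive limit under both rules. Since $T<4\alpha$, the claim follows.
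\end{proof}

\end{document}
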